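\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hw}{\widehat{w}}

\title{\textbf{Statistical Inference for Smoothed Support Vector Machines without a Density: From Continuous to Discrete Features}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiased estimators of high-dimensional support vector machines (SVMs) are known to be asymptotically normal when an influential feature has a smooth conditional density. Counts and indicators violate this condition, and their hinge risk is piecewise linear. We prove the Bahadur representation of a debiased smoothed SVM, offline and online, under a weaker condition that ignores scales much finer than $n^{-1/2}$. The result covers the setting of Zhou, Xia and Zhang (2026), raises the admissible sparsity from $n^{1/9}$ to nearly $n^{1/2}$, and allows any number of batches. We then locate the boundary of root-$n$ theory for naive Bayes models with discrete features. For all but a vanishing fraction of the parameters, the representation holds once the Shannon entropy of the informative features exceeds $(1/2+\epsilon)\log n$, under growth conditions on the sparsity and the dimension. When the entropy is below $(1/2-\epsilon)\log n$, no estimator has this property.
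\end{abstract}

\section{Introduction}

Linear support vector machines (SVMs) are a standard tool for classifying documents and other objects described by many features. To interpret a fitted classifier one needs confidence intervals for its coefficients, whether the data are stored or arrive as a stream. \cite{zxz} construct such intervals by smoothing the hinge loss and debiasing a Lasso estimate. Their main results, Theorems 3.3 and 3.6, are Bahadur representations of an offline and an online estimator.

Those theorems have three restrictions. Let $s$ be the sparsity of the classifier and $k$ the column sparsity of the inverse Hessian. At the prescribed bandwidth, the scaling condition forces $k^4s^9(\log p)^{11}=o(n)$. The online constants grow exponentially in the number of batches. Finally, some feature with a coefficient bounded away from zero must have a differentiable density given all the others.

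The last restriction is the most serious. Both applications of \cite{zxz} use words as features, and word counts have no density. The difficulty is not just technical. With finitely many feature values the population hinge risk is piecewise linear, so its Hessian vanishes wherever it exists. Its minimizer is a vertex of a hyperplane arrangement, and it moves in jumps as the distribution changes. We show that root-$n$ inference is nevertheless possible, and we determine when. There are three contributions.

First, we replace the density by a condition on the smoothed risk at bandwidths above a resolution $\delta=o(n^{-1/2})$. Under this condition we prove a Bahadur representation and the validity of Wald intervals when $s^2+s^{3/2}k\ll n$, up to logarithmic factors. The hypotheses of \cite{zxz} imply ours.

Second, we obtain the same conclusion from one pass over a stream, with memory linear in $p$ and with no condition on the number or the sizes of the batches.

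Third, and this is the main result, we compute the resolution for discrete naive Bayes models. For most parameter values it is $e^{-(1+o(1))\Ent}$, where $\Ent$ is the entropy of the informative features. At coarser scales the SVM behaves as if there were a density, and at finer scales it is constant. Hence $\Ent=\frac12\log n$ is a sharp threshold for the Bahadur representation. For balanced binary features the threshold is $\frac12\log_2 n$ informative features.

\subsection{Related literature}

For offline data, \cite{koo} derived the Bahadur representation of the SVM in fixed dimension. \cite{wycl} and \cite{rybak} let the dimension grow, and \cite{lianfan} debiased the sparse SVM. Besides \cite{zxz}, the closest work is \cite{liang}. They assume a conditional density with two bounded derivatives. They also need the $l_1$ error of the debiasing direction times the $l_2$ error of the classifier to be $o(n^{-1/2})$, which at Lasso rates requires $s^3=o(n)$ when $k=s$. Our condition in that case is $s^{5/2}\ll n$. To our knowledge, all earlier normal limits for SVM coefficients assume a density.

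For streaming data, debiased SVMs were also studied by \cite{rao} and \cite{zhang}. The restriction to logarithmically many batches has been lifted for estimation in generalized linear models \citep{gao} and for inference in quantile regression \citep{weng}, in both cases by storing $p\times p$ matrices. \cite{han} give a one-pass method with linear memory for generalized linear models.

Our procedure is assembled from known parts. These are convolution smoothing \citep{fernandes,dcsvm}, mirror descent \citep{njls}, hard thresholding with an enlarged support \citep{jain}, cross-fitting \citep{dml} and online one-step averaging \citep{vdl}. The discrete analysis borrows ideas from other fields. We classify vectors by a version of the least common denominator of \cite{rv}; the fact that generic weights smooth a lattice sum also appears in \cite{ks}. Our second moment bound follows the projection method of \cite{kaufman}, restricted to typical atoms as in \cite{ps}. The counting of vertices is in the spirit of smoothed analysis \citep{st}. The additional difficulty here is that the SVM weights cannot be chosen generically, because they solve an optimization problem whose solution is a vertex.

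\subsection{Organization of the paper}
Section~\ref{sec:method} defines the estimators. Section~\ref{sec:theory} states the results for offline data, online data and discrete features. Section~\ref{sec:disc} discusses their limits. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For a random vector the latter is the supremum over unit projections. Coordinates are numbered from $0$, and $e_j$ is the $j$-th basis vector. The standard normal density and distribution function are $\varphi$ and $\Phi$. For any function $K$ we put $K_h(t)=K(t/h)/h$. A number is \emph{dyadic} if it is an integer power of $2$. The positive constants $c,C$ may change from line to line. Limits are taken along arbitrary sequences of models, so the conclusions are uniform over the stated classes.

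\section{Methodology}\label{sec:method}

\subsection{Debiased estimator for offline data}

Let $Y\in\{-1,1\}$, $X\in\R^p$ and $Z=Y(1,X^\top)^\top$. We observe independent copies $Z_1,Z_2,\ldots$ of $Z$. With $G$ an independent standard normal variable, define
\[
L_h(\beta)=E(1-Z^\top\beta+hG)_+,\qquad h\ge0 .
\]
The target $\beta^*$ minimizes the unsmoothed hinge risk $L_0$, and we seek an interval for one coordinate $\beta_j^*$. For $h>0$ the gradient and Hessian of $L_h$ are
\[
g_h(\beta)=-E\Big[Z\,\Phi\Big(\frac{1-Z^\top\beta}{h}\Big)\Big],\qquad
H_h(\beta)=E\big[ZZ^\top\varphi_h(1-Z^\top\beta)\big].
\]

With discrete features, $H_h$ can be erratic at points whose distance from $\beta^*$ is much larger than $h$. We therefore keep the bandwidth slightly above the current estimation error. For small $x>0$, let $\mathsf h(x)$ be the smallest dyadic $h$ with $h/\log(e/h)\ge x$. Then $x\le\mathsf h(x)\le2x\log(e/x)$.

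The procedure uses sparsity bounds $s,k$ and the regularity bound $M\ge2$ of Section~\ref{sec:theory}. It also uses a small constant $x_0$ and a large constant $C_0$, both depending only on $M$. For a sample of size $m$, put
\begin{gather*}
r_m=\Big\{\frac{s\log(pm)\log m}{m}\Big\}^{1/2},\quad T=\lceil2M^2\log m\rceil,\quad
x_t=\max\Big\{\Big(1-\frac1{2M^2}\Big)^tx_0,\ C_0r_m\Big\}.
\end{gather*}
Let $h_m=\mathsf h(C_0r_m)$. Let $\tilde h_m$ be the smallest dyadic number that is at least $h_m$ and at least $\{k\log(pm)(\log m)^2/m\}^{1/3}$. The operator $\mathcal T_\sigma$ keeps the $\lceil17M^4\sigma\rceil$ entries of a vector that are largest in absolute value and sets the others to zero. Algorithm~\ref{alg} computes a pilot pair $(\hb,\hw)$. If $m$ is too small for these definitions to make sense, it returns zero vectors and $h_m=1$.

\begin{algorithm}[ht]
\caption{One-pass pilot estimates from $m$ observations.}\label{alg}
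\begin{algorithmic}[1]
\STATE On the first $\lfloor m/3\rfloor$ observations, run entropic stochastic mirror descent for $L_{\mathsf h(x_0)}$ over $\{\|\beta\|_1\le M\sqrt s\}$. Call the averaged iterate $\beta^{(0)}$.
\STATE For $t=1,\ldots,T$, set $\beta^{(t)}=\mathcal T_s(\beta^{(t-1)}-\widehat g/M)$. Here $\widehat g$ is the sample version of $g_{\mathsf h(x_{t-1})}(\beta^{(t-1)})$ on $\lfloor m/(3T)\rfloor$ new observations. Put $\hb=\beta^{(T)}$.
\STATE Set $w^{(0)}=0$. For $t=1,\ldots,T$, set $w^{(t)}=\mathcal T_k\{w^{(t-1)}-(\widehat v-e_j)/M\}$. Here $\widehat v$ is the sample version of $H_{\tilde h_m}(\hb)w^{(t-1)}$ on $\lfloor m/(3T)\rfloor$ new observations. Put $\hw=w^{(T)}$.
\end{algorithmic}
\end{algorithm}

Given a pilot pair that does not use $Z_i$, define
\begin{equation}\label{eq:xi}
\xi_i=\hb_j+\hw^\top Z_i\,\Phi\Big(\frac{1-Z_i^\top\hb}{h_m}\Big).
\end{equation}
For an offline sample of size $n$, split the data into halves and compute the $\xi_i$ in each half with the pilot from the other half. Let $\hb_j^{\rm de}$ and $\widehat\sigma_j^2$ be the sample mean and variance of the $\xi_i$. The 95\% confidence interval is
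\begin{equation}\label{eq:ci}
\hb_j^{\rm de}\pm\Phi^{-1}(0.975)\,\widehat\sigma_j/\sqrt n .
\end{equation}

\subsection{Debiased estimator for online data}

Suppose that batches of sizes $n_1,n_2,\ldots$ arrive, and let $N_b=n_1+\cdots+n_b$. We ignore the batch boundaries and divide the indices into epochs $(2^e,2^{e+1}]$. During each epoch we run Algorithm~\ref{alg} afresh on its observations. At the same time we evaluate \eqref{eq:xi} with the pilot of the previous epoch, and we record the epoch totals of $\xi_i$ and $\xi_i^2$.

After batch $b$, put $n=N_b$ and let $n^-$ be the largest dyadic number not exceeding $n/\log n$. The online $\hb_j^{\rm de}$ and $\widehat\sigma_j^2$ are the sample mean and variance of $\{\xi_i:n^-<i\le n\}$, and the interval is again \eqref{eq:ci}. No matrix is ever formed. The method stores $O(p+\log n)$ numbers and performs $O(p)$ operations per observation.

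\section{Theoretical properties}\label{sec:theory}

\subsection{Properties of the offline estimator}

We first bound the errors of the pilot pair and then derive the Bahadur representation. We use three assumptions, in which $M$ is fixed.

\begin{assumption}\label{a1}
We have $\|Z\|_{\psi_2}\le M$, $\|\beta^*\|_0\le s$ and $\|\beta^*\|\le M$. The eigenvalues of $E[ZZ^\top 1\{Z^\top\beta^*\le1\}]$ are at least $1/M$.
\end{assumption}

\begin{assumption}\label{a2}
There are numbers $\delta,\eta\ge0$ and a symmetric matrix $D$ with eigenvalues in $[1/M,M]$ such that, for every dyadic $h\in[\delta,1/M]$,
\[
\|g_h(\beta^*)\|\le Mh^2+\eta h+\delta,\qquad
\sup_{\|\beta-\beta^*\|\le h/\log(e/h)}\|H_h(\beta)-D\|\le Mh+\eta .
\]
\end{assumption}

\begin{assumption}\label{a3}
The vector $w^*=D^{-1}e_j$ has at most $k$ nonzero entries.
\end{assumption}

Assumption~\ref{a2} takes the place of the density. The matrix $D$ acts as a Hessian at scales above the resolution $\delta$, although $L_0$ need not be differentiable. The procedure uses neither $\delta$ nor $\eta$. With $\ell=\log(pn)(\log n)^4$, our scaling condition is
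\begin{equation}\label{eq:scale}
(s\ell)^2+(s\ell)^{3/2}k\ell=o(n),\qquad \eta^2s\ell=o(1),\qquad \delta=o(n^{-1/2}).
\end{equation}

\begin{theorem}\label{thm:pilot}
Suppose that Assumptions \ref{a1}--\ref{a3} and \eqref{eq:scale} hold, that $n$ is large, and that $n/(4\log n)\le m\le n$. With probability at least $1-C\sqrt{s/m}\,\log(pm)$,
\[
\|\hb-\beta^*\|\le C_0r_m,\qquad \|\hw-w^*\|\le C(\tilde h_m+\eta).
\]
\end{theorem}

The bias of \eqref{eq:xi} is essentially the product of these two errors, plus $\delta$. Define
\begin{equation}\label{eq:psi}
\psi(Z)=w^{*\top}Z\,1\{Z^\top\beta^*\le1\},\qquad \sigma_j^2=\mathrm{Var}\{\psi(Z)\}.
\end{equation}

\begin{theorem}\label{thm:off}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{eq:scale}, the offline estimator satisfies
\begin{equation}\label{eq:bahadur}
\sqrt n\,(\hb_j^{\rm de}-\beta_j^*)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi(Z_i)-E\psi(Z)\}+o_p(1).
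\end{equation}
Moreover, $c\le\sigma_j\le C$, $\widehat\sigma_j/\sigma_j\to1$ in probability, and $\sqrt n(\hb_j^{\rm de}-\beta_j^*)/\widehat\sigma_j\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

The interval \eqref{eq:ci} is thus asymptotically exact, with the usual sandwich variance. Up to logarithmic factors, $s$ may be of order $n^{1/2}$ when $k\le n^{1/4}$, and of order $n^{2/5}$ when $k=s$. The earlier setting is a special case.

\begin{proposition}\label{prop}
Suppose that $\|Z\|_{\psi_2}\le C$, $\|\beta^*\|_0\le s$, $\|\beta^*\|\le C$ and $|\beta_1^*|\ge c$. Suppose that the conditional density of $X_1$ given $Y$ and the other features is uniformly bounded and Lipschitz, and that $\nabla^2L_0(\beta^*)$ has eigenvalues in $[c,C]$. Then Assumptions \ref{a1} and \ref{a2} hold with $D=\nabla^2L_0(\beta^*)$ and $\delta=\eta=0$. Furthermore, the hypotheses of Theorem 3.3 of \cite{zxz} imply those of Theorem~\ref{thm:off}, with $D$ equal to their smoothed Hessian.
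\end{proposition}

The leading term in \cite{zxz} is the score smoothed at $\bar h\asymp(s\log p/n)^{1/4}$. The available bound on its mean is of order $\sqrt n\,\bar h^2$, which does not vanish. For this reason we use the much smaller bandwidth $h_m$ in \eqref{eq:xi}.

\subsection{Properties of the online estimator}

\begin{theorem}\label{thm:on}
Let the batch sizes be arbitrary positive integers. If Assumptions \ref{a1}--\ref{a3} and \eqref{eq:scale} hold with $n=N_b$, then all conclusions of Theorem~\ref{thm:off} hold for the online estimator after batch $b$.
\end{theorem}

The online and offline estimators therefore differ by $o_p(n^{-1/2})$, even when each batch contains a single observation.

\subsection{Properties under discrete features}

We consider a naive Bayes model with $s-1$ informative features. Fix $a>0$ and $B\ge2$. Under a base law $P_0$, the label is uniform and $Y,X_1,\ldots,X_{s-1}$ are independent. Each of these features has mean zero, variance one and finitely many values. Its values are at least $1/B$ apart, and each has probability at least $1/B$. Standardized indicators and bounded counts are examples.

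The other features form a vector $V$ that is independent of $(Y,X_1,\ldots,X_{s-1})$. We assume $EV=0$, $\|V\|_{\psi_2}\le B$ and $\mathrm{Cov}(V)\succeq I/B$. The entries of $V$ may be discrete and mutually dependent. For $\theta\in\R^s$ define
\begin{equation}\label{eq:model}
dP_\theta\ \propto\ \exp\Big\{Y\Big(\theta_0+\sum_{i=1}^{s-1}\theta_iX_i\Big)\Big\}\,dP_0 .
\end{equation}
The estimators are not told this model or which features are informative. We measure sets of parameters by $\Pi=\mathcal N(0,a^2I_s/s)$, under which the signal strength $\|\theta\|$ is close to $a$. The entropy of the informative features is
\[
\Ent=-\sum_{i=1}^{s-1}\sum_xP_0(X_i=x)\log P_0(X_i=x)\ \asymp\ s .
\]

\begin{theorem}\label{thm:res}
There is $M=M(a,B)$ with the following property. For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, with $\Pi$-probability tending to one as $s\to\infty$, the hinge risk under $P_\theta$ has a unique minimizer $\beta^*(\theta)$ and both statements below hold.
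\begin{itemize}
\item[(i)] Assumptions \ref{a1} and \ref{a2} hold with $\delta=e^{-(1-\epsilon)\Ent}$ and $\eta=e^{-c_\epsilon s}$. The matrix $D$ is block diagonal, with an $s\times s$ block followed by a multiple of $\mathrm{Cov}(V)$.
\item[(ii)] If $\|\theta'-\theta\|\le e^{-(1+\epsilon)\Ent}$, then $\beta^*(\theta)$ is also the unique minimizer under $P_{\theta'}$.
\end{itemize}
\end{theorem}

A sample of size $n$ resolves $\theta$ to about $n^{-1/2}$, and comparing this with $e^{-\Ent}$ gives the threshold. To define the influence function on both sides of it, let $\psi_\theta$ be \eqref{eq:psi} with $w^*$ replaced by $w_\theta=H_h(\beta^*)^{-1}e_j$, where $h$ is the dyadic number in $[1/s,2/s)$.

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, let $n,s\to\infty$, let $0\le j<s$, and fix $\epsilon\in(0,1/2)$.
\begin{itemize}
\item[(i)] Suppose that $\Ent\ge(1/2+\epsilon)\log n$, $s\ell=o(n^{2/5})$ and $\log\log p=o(s)$. Then there are sets $\mathcal G_n$ with $\Pi(\mathcal G_n)\to1$ such that, uniformly over $\theta\in\mathcal G_n$, the offline and online estimators with $k=s$ satisfy \eqref{eq:bahadur} with $\psi=\psi_\theta$, and the coverage of \eqref{eq:ci} tends to $0.95$.
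\item[(ii)] Suppose that $\Ent\le(1/2-\epsilon)\log n$. Then no estimator satisfies \eqref{eq:bahadur} with $\psi=\psi_\theta$ uniformly over sets of $\Pi$-probability tending to one. This is so even if $P_0$ and the informative features are known.
\end{itemize}
\end{theorem}

In part (i), the condition $\log\log p=o(s)$ is automatic if $p$ is polynomial in $n$ or if $s/\log n\to\infty$. Theorems \ref{thm:off}--\ref{thm:res} also give intervals for an uninformative feature when its column of $\mathrm{Cov}(V)^{-1}$ is sparse.

\section{Discussion}\label{sec:disc}

Wald inference for the SVM does not need a continuous feature. In model \eqref{eq:model}, logarithmically many discrete features do the same job, and their entropy determines how many are required. One procedure covers both kinds of data, offline and online.

The exceptional set in Theorem~\ref{thm:res} reflects arithmetic structure. For example, when the informative features are binary and exchangeable, some minimizer gives them equal coefficients. Its margin then takes at most $2s$ values, however large the entropy is.

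Several questions remain open. We have not treated the window $\Ent=(1/2+o(1))\log n$, nor informative features that are dependent given the label. We claim sharpness for the entropy threshold only, and not for the sparsity condition. Finally, the tuning uses the bounds $s$, $k$ and $M$, and we have not studied finite-sample performance numerically.

\appendix
\section{Proofs for the offline and online estimators}\label{app:A}

Constants in the proofs of the three theorems depend only on $M$. Since $Z_0^2=1$, the $(0,0)$ entry of $H_h(\beta)$ equals $E\varphi_h(1-Z^\top\beta)$. We use this fact in both appendices.

\subsection{Proof of Theorem \ref{thm:pilot}}

Put $\kappa=M^{-2}$. Let $C_0r_m\le x\le x_0$, $h=\mathsf h(x)$ and $\|\beta-\beta^*\|\le x$. Integrating the Hessian bound of Assumption~\ref{a2} gives
\begin{equation}\label{eq:lin}
\|g_h(\beta)-D(\beta-\beta^*)\|\le2Mh^2+2\eta h+\delta\le\kappa x/8 .
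\end{equation}
The last step holds for small $x_0$ and large $n$, because $h\le2x\log(e/x)$, $\eta\log n\to0$ and $\delta=o(r_m)$.

\emph{Step 1: the starting point.} We use the following result of \citet[Section 2.3]{njls}. Consider a convex function on the simplex in $\R^N$, with unbiased stochastic gradients whose squared sup-norm has mean at most $M_*^2$. After $m'$ entropic mirror descent steps of size $\sqrt{2\log N}/(M_*\sqrt{m'})$, the averaged iterate has expected excess value at most $M_*\sqrt{2\log N/m'}$.

Our $l_1$ ball contains $\beta^*$ and is a linear image of the simplex with $N=2(p+1)$. We can take $M_*^2=Cs\log N$. The expected excess of $L_{\mathsf h(x_0)}(\beta^{(0)})$ is therefore at most $C\sqrt{s/m}\log N$. By \eqref{eq:lin},
\[
L_{\mathsf h(x_0)}(\beta)-L_{\mathsf h(x_0)}(\beta^*)\ge x_0^2/(4M)\quad\text{when }\|\beta-\beta^*\|=x_0,
\]
and convexity extends this to larger distances. Markov's inequality gives $\|\beta^{(0)}-\beta^*\|\le x_0$ with the required probability.

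\emph{Step 2: thresholding.} Let $y^\circ$ have support $S$ with $|S|\le\sigma$. Put $\sigma'=\lceil17M^4\sigma\rceil$ and $y=y^\circ+u+v$. We claim that
\begin{equation}\label{eq:ht}
\|\mathcal T_\sigma(y)-y^\circ\|\le(1+\kappa/4)\big(\|u\|+\sqrt{2\sigma'}\,\|v\|_\infty\big).
\end{equation}
This is clear if $\sigma'\ge p+1$. Otherwise let $J$ be the retained set, so that $\mathcal T_\sigma(y)-y^\circ=(u+v)_{J\cup S}-y_{S\setminus J}$. In absolute value, every entry of $y_{S\setminus J}$ is at most every entry of $y_{J\setminus S}=(u+v)_{J\setminus S}$. Hence $\|y_{S\setminus J}\|^2\le\frac{\sigma}{\sigma'-\sigma}\|(u+v)_{J\cup S}\|^2$, and \eqref{eq:ht} follows.

\emph{Step 3: the classifier.} Suppose that $\|\beta^{(t-1)}-\beta^*\|\le x=x_{t-1}$. The new observations are independent of $\beta^{(t-1)}$, and the summands of $\widehat g$ are sub-Gaussian. With probability at least $1-m^{-2}$, the sup-norm error of $\widehat g$ is thus at most $Cr_m/\sqrt s$. For large $C_0$, this error times $\sqrt{2\sigma'}$ is at most $\kappa x/8$. Since $\|I-D/M\|\le1-\kappa$, inequalities \eqref{eq:lin} and \eqref{eq:ht} give
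\[
\|\beta^{(t)}-\beta^*\|\le(1+\kappa/4)(1-3\kappa/4)x\le x_t .
\]
The first bound follows by induction, as $x_T=C_0r_m$.

\emph{Step 4: the debiasing direction.} Condition on such a $\hb$ and write $h=\tilde h_m$. Assumption~\ref{a2} gives $\|H_h(\hb)-D\|\le Mh+\eta$. Fix $w$ with $\|w\|\le2M$ and a coordinate $l$. Put $Q=|Z_lZ^\top w|$ and $\phi=\varphi_h(1-Z^\top\hb)\le1/h$. Then $Q$ is sub-exponential, and $E(\phi Q)\le C$ by the Cauchy--Schwarz inequality. Splitting at $Q=C\log m$ and using $h\ge1/m$, we obtain for integers $i\ge2$
\[
E(\phi Q)^i\le h^{1-i}\big\{(C\log m)^{i-1}+h^{-1}E[Q^i1\{Q>C\log m\}]\big\}\le i!\,(C\log m/h)^{i-1}.
\]
Put $\upsilon=\log(pm)(\log m)^2/(mh)$, so that $\upsilon\le h^2/k$. By Bernstein's inequality, with probability at least $1-m^{-2}$ the sup-norm error of $\widehat v$ is at most $C(\sqrt\upsilon+\upsilon)\le Ch/\sqrt k$. If $\|w^{(t-1)}-w^*\|\le M$, then \eqref{eq:ht} yields
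\[
\|w^{(t)}-w^*\|\le(1-\kappa/2)\|w^{(t-1)}-w^*\|+C(h+\eta).
\]
The initial error is at most $M$, and $h+\eta\to0$, so the error stays below $M$. After $T$ steps it is at most $M/m+C(h+\eta)$. A union bound finishes the proof.\qed

\subsection{Proof of Theorems \ref{thm:off} and \ref{thm:on}}

Call the observations that share a pilot a block. There are two blocks offline and $O(\log\log n)$ blocks online. A block whose pilot has size $m$ contains at most $2m$ observations, and $m\ge n/(4\log n)$. By \eqref{eq:scale}, all pilots satisfy the bounds of Theorem~\ref{thm:pilot} with probability tending to one.

Condition on such a pilot, and put $\Delta=\hb-\beta^*$ and $h=h_m$. By \eqref{eq:lin},
\begin{equation}\label{eq:bias}
|E\xi_i-\beta_j^*|=\big|(w^*-\hw)^\top D\Delta-\hw^\top\{g_h(\hb)-D\Delta\}\big|\le C\{h_m(\tilde h_m+\eta)+\delta\}.
\end{equation}
We have $\sqrt m\,h_m\le C(s\ell/\log n)^{1/2}$ and $\sqrt m\,\tilde h_m\le C\{(s\ell)^{1/2}+n^{1/6}(k\ell)^{1/3}\}$. By \eqref{eq:scale}, the total bias of a block is $o(\sqrt{n/\log n})+O(m\delta)$. The sum over all blocks is $o(\sqrt n)$.

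Next, $|\Phi(t/h)-1\{t\ge0\}|\le Ch\varphi_h(t)$. Assumption~\ref{a2} and the Cauchy--Schwarz inequality then give
\[
E\Big|\Phi\Big(\frac{1-Z^\top\hb}{h}\Big)-1\{Z^\top\beta^*\le1\}\Big|
\le Ch+\int_0^1E\big[|Z^\top\Delta|\,\varphi_h\{1-Z^\top(\beta^*+t\Delta)\}\big]dt\le Ch .
\]
The difference on the left is bounded by one, and $w^{*\top}Z$ has a bounded fourth moment. Therefore
\[
E\{\xi_i-\hb_j-\psi(Z_i)\}^2\le C(\sqrt h+\|\hw-w^*\|^2)=o(1).
\]
Together with \eqref{eq:bias}, this gives $E\psi(Z)=o(1)$. Hence $c\le\sigma_j\le C$ by Assumption~\ref{a1}. It also shows that $\zeta_i=\xi_i-\beta_j^*-\psi(Z_i)+E\psi(Z)$ has conditional second moment $o(1)$.

Set $\zeta_i=0$ in any block whose pilot violates the bounds. After conditional centering, the $\zeta_i$ form two sums of conditionally independent terms offline, and a martingale difference sequence online. Thus $\sum\zeta_i=o_p(\sqrt n)$ and $\sum\zeta_i^2=o_p(n)$. This proves \eqref{eq:bahadur}, since omitting the first $n^-=o(n)$ terms changes its right side by $o_p(1)$. Finally, $\psi(Z)$ has a bounded fourth moment. The law of large numbers gives $\widehat\sigma_j/\sigma_j\to1$, and Lyapunov's theorem gives the normal limit.\qed

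\subsection{Proof of Proposition \ref{prop}}

Let $f(\cdot\mid Z_{-1})$ be the conditional density of coordinate $1$ of $Z$ given the others. Let $z=z(\beta,t)$ be $Z$ with that coordinate replaced by $z_1=(t-Z_{-1}^\top\beta_{-1})/\beta_1$. For a unit vector $u$ and $i=1,2$, a change of variables gives
\[
E[(u^\top Z)^iF(Z^\top\beta)]=\int F(t)\,m_i(\beta,t)\,dt,\qquad m_i(\beta,t)=\frac{E[(u^\top z)^if(z_1\mid Z_{-1})]}{|\beta_1|}.
\]
For $\beta$ in a small fixed neighborhood of $\beta^*$,
\begin{equation}\label{eq:m}
|m_i(\beta,t)-m_i(\beta^*,1)|\le C(\|\beta-\beta^*\|+|t-1|+|t-1|^2).
\end{equation}
Indeed, for $|t-1|\le1$ the variable $z_1(\beta,t)$ is bounded and Lipschitz in $(\beta,t)$ as an element of $L^4$, and $f$ is bounded and Lipschitz. For other $t$ we use $|m_i|\le C(1+t^2)$.

Now $m_2(\beta^*,1)=u^\top\nabla^2L_0(\beta^*)u$. Taking $F=\varphi_h(1-\cdot)$ gives the Hessian bound. Taking $F$ to be the indicator of a short interval $[1-c,1]$ gives the last part of Assumption~\ref{a1}. The function $\Phi\{(1-t)/h\}-1\{t\le1\}$ is odd about $1$, and $\nabla L_0(\beta^*)=0$. So \eqref{eq:m} also gives $\|g_h(\beta^*)\|\le Ch^2$.

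Assumptions 2--5 of \cite{zxz} imply the hypotheses just used. Their kernel has a finite second moment, so by \eqref{eq:m} their smoothed Hessian is within $C\bar h$ of $\nabla^2L_0(\beta^*)$. Take it as $D$, with $\eta=C\bar h$ and $\delta=0$. Their Assumption 6 with $q=0$ gives our Assumption~\ref{a3}. Their scaling condition implies $k^4s^9(\log p)^{11}=o(n)$. Hence $s\log p\le Cn^{1/9}$, $k\log p\le Cn^{1/4}$ and $\eta\le Cn^{-2/9}$, and \eqref{eq:scale} follows.\qed

\section{Proofs for discrete features}\label{app:B}

The proof of Theorem~\ref{thm:res} has three stages. A covering argument shows that the minimizer is rarely close to a lattice, which controls the risk down to scale $e^{-cs}$. A change of variables between $\theta$ and the smoothed minimizer extends this control to scale $e^{-(1-\epsilon)\Ent}$. A similar change of variables for the unsmoothed problem shows that the minimizer is constant below scale $e^{-(1+\epsilon)\Ent}$.

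\subsection{Preliminary bounds}

Constants now depend only on $a$ and $B$, unless they are marked by $\epsilon$, and $s$ is large. We drop $V$ until further notice. Then $Z\in\R^s$ has a finite support $\cZ$, with $1\le\|z\|\le C\sqrt s$ and masses $p_\theta(z)$.

Under $P_0$, the vector $Z$ is centered, isotropic and sub-Gaussian. For $\|\theta\|\le3a+3$ it follows that $1\le E_0e^{\theta^\top Z}\le C$, that $\|Z\|_{\psi_2}\le C$ under $P_\theta$, and that each label has probability at least $c$. Given $Y$, the features are independent, each of their values has probability at least $c$, and $|E_\theta(X_i\mid Y)|\le C|\theta_i|$. Also,
\begin{equation}\label{eq:lr}
|\log p_\theta(z)-\log p_{\theta'}(z)|\le C\sqrt s\,\|\theta-\theta'\| .
\end{equation}
Call $z$ \emph{typical} if $|\log p_0(z)+\Ent|\le\epsilon\Ent/8$. Hoeffding's inequality and \eqref{eq:lr} give, for the same $\theta$,
\begin{equation}\label{eq:typ}
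P_\theta(Z\text{ is atypical})\le e^{-c\epsilon^2s},\qquad |\log p_\theta(z)+\Ent|\le\epsilon\Ent/4\ \text{ for typical }z .
\end{equation}

The set $\Theta=\{a/2\le\|\theta\|\le2a,\ \|\theta\|_4^4\le4a^4/s\}$ has $\Pi(\Theta)\to1$. A vector $\beta$ minimizes $L_h$ under $P_\theta$ if and only if $E_\theta[\alpha Z]=0$ for a \emph{multiplier} $\alpha$ of $\beta$. For $h>0$ the multiplier is $\Phi\{(1-Z^\top\beta)/h\}$. For $h=0$ it is any function $\cZ\to[0,1]$ that equals $1$ where $z^\top\beta<1$ and $0$ where $z^\top\beta>1$.

\begin{lemma}\label{lem:spread}
There is $C_1$ for which the following hold. Call $\beta$ \emph{spread} if $\|\beta\|\le C_1$ and at least $s/C_1$ indices $i\ge1$ satisfy $1/C_1\le\sqrt s|\beta_i|\le C_1$.
\begin{itemize}
\item[(i)] If $\theta\in\Theta$ and $0\le h\le1/s$, every minimizer of $L_h$ is spread.
\item[(ii)] If $\beta$ is spread, $\|\theta\|\le3a$, $0<b\le c$ and $s\ge s_0(b)$, then
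\[
E_\theta[ZZ^\top1\{1-b<Z^\top\beta<1\}]\succeq cbI .
\]
\item[(iii)] If $\beta$ is spread, $\frac131\{Z^\top\beta<1\}\le\alpha\le1$, $\|\theta\|\le2a$ and $E_{\theta'}[\alpha Z]=0$, then
\[
\min(\|\theta'-\theta\|,a)\le C\|E_\theta[\alpha Z]\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) For a unit vector $u$, let $W=(u^\top Z)_-$. Then $E_0W=E_0|u^\top Z|/2\ge c$, and $(E_0W)^2\le E_\theta W\cdot E_0[Wp_0/p_\theta]\le CE_\theta W$. So $L_h(\beta)\ge c\|\beta\|$, and minimizers have bounded norm.

Let $\mu=E_\theta Z$. The log odds of the labels equal $2\theta_0+O(\|\theta\|_3^3)=O(s^{-1/4})$, and $|\mu_i|\le C|\theta_i|$ for $i\ge1$. Hence $\|\mu\|_4\le Cs^{-1/4}$. Also $\theta^\top\mu=\int_0^1\mathrm{Var}_{t\theta}(\theta^\top Z)\,dt\ge c$, so $\|\mu\|\ge c$. Since $(1-x)_+\le(1-x/2)^2$, a small multiple of $\mu$ has $L_0\le1-c$. A minimizer of $L_h$ therefore satisfies $1-\beta^\top\mu\le L_h(\beta)\le1-c+h$.

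H\"older's inequality now gives $\sum_i|\beta_i|^{4/3}\ge cs^{1/3}$. The entries with $\sqrt s|\beta_i|\notin[1/R,R]$ contribute at most $CR^{-2/3}s^{1/3}$ to this sum. Taking $R$ large proves (i).

(ii) Fix a unit vector $u$, put $U=Z^\top\beta$, and condition on $Y=y$. At least $cs$ of the indices in the definition of a spread vector also satisfy $|u_i|\le C/\sqrt s$. Replace those coordinates of $Z$ by independent normal variables with the same means and variances. By Lindeberg's argument, this changes $EF(U,u^\top Z)$ by $O(s^{-1/2})$ for any fixed $F$ with three bounded derivatives.

The centered normal part of $(U,u^\top Z)$ can be written as $(G,\kappa_yG+G')$, with $G'$ independent of $G$, $\mathrm{Var}(G)\asymp1$ and $|\kappa_y|\le C$. Put $W_y=u^\top Z-\kappa_y(U-1)$. Then $(W_y,U-G)$ is independent of $G$.

Suppose that $EW_y^2\le\varepsilon^2$ for both labels. The variances give $\|u_{-0}-\kappa_y\beta_{-0}\|\le C\varepsilon$, and hence $|\kappa_1-\kappa_{-1}|\le C\varepsilon$. The means then give $|(u_0-\kappa_y\beta_0)y+\kappa_y|\le C\varepsilon$. Adding over $y$ shows that $|\kappa_y|\le C\varepsilon$, so $1=\|u\|\le C\varepsilon$. Thus $EW_y^2\ge c$ for at least one label.

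For that label, the bounded fourth moments give $P(|W_y|\ge c,\ |U-G|\le C)\ge c$. Integrating over $G$ gives
\[
P(1-2b/3<U<1-b/3,\ |u^\top Z|\ge c/2)\ge cb
\]
for small $b$. Choose a smooth $F$ between the indicator of this event and that of $\{1-b<U<1,\ |u^\top Z|\ge c/4\}$. This proves (ii).

(iii) By (ii), the convex function $t\mapsto E_0[\alpha e^{t^\top Z}]$ has Hessian at least $cI$ on $\{\|t\|\le3a\}$. Its gradient vanishes at $\theta'$ and has norm at most $C\|E_\theta[\alpha Z]\|$ at $\theta$.
\end{proof}

\subsection{The minimizer avoids lattices}

Let $d_i$ be the distance between two fixed values of $X_i$. Let $\dist(v)$ be the distance from $(v_1,\ldots,v_{s-1})$ to the lattice $\prod_i(2\pi/d_i)\mathbb Z$. Given $Y$, the characteristic function of $X_i$ at $t$ has squared modulus at most $1-c\{1-\cos(d_it)\}$. Absorb the real part of a complex vector $\zeta$ into $\theta$ and its imaginary part into $v$. We obtain, for some $c_0\in(0,1/4]$,
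\begin{equation}\label{eq:cf}
\big|E_\theta\exp(\zeta^\top Z+\mathrm iv^\top Z)\big|\le Ce^{-c_0\dist(v)^2},\qquad \|\zeta\|\le3,\ \|\theta\|\le3a .
\end{equation}
By Cauchy's formula, the same bound holds when $\exp(\zeta^\top Z)$ is replaced by a product $Q$ of at most three unit projections of $Z$.

There is $c_1>0$ such that every spread $\beta$ satisfies $\dist(\omega\beta)\ge c|\omega|$ for $|\omega|\le c_1\sqrt s$. For a constant $\gamma\in(0,1)$, define
\[
\Omega(\beta)=\inf\{\omega\ge c_1\sqrt s:\ \dist(\omega\beta)\le\gamma\sqrt s\},\qquad \Omega_*=e^{c_0\gamma^2s/6}.
\]
Then
\begin{equation}\label{eq:dist}
\dist(\omega\beta)\ge\min(c|\omega|,\gamma\sqrt s)\qquad\text{for }|\omega|<\Omega(\beta).
\end{equation}
Call $\beta$ \emph{nonresonant} if it is spread and $\Omega(\beta)>\Omega_*$.

\begin{lemma}\label{lem:nonres}
The following hold if $\gamma$ is a small enough constant.
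\begin{itemize}
\item[(i)] For each $h\in[0,1/s]$, with $\Pi$-probability $1-o(1)$, all minimizers of $L_h$ are nonresonant.
\item[(ii)] Let $\beta$ be nonresonant, $\|\theta\|\le3a$, $\Omega_*^{-1/2}\le h'\le h\le1$ and $\|\Delta\|\le h$. Under $P_\theta$,
\[
\|H_h(\beta+\Delta)-H_{h'}(\beta)\|\le Ch,\qquad \|g_h(\beta)-g_{h'}(\beta)\|\le Ch^2,
\]
and $H_h(\beta+\Delta)\preceq CI$. If $h\le c$, then also $H_h(\beta+\Delta)\succeq cI$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The constants in this part do not depend on $\gamma$. Let $\theta\in\Theta$ have a minimizer $\beta$ with $\Omega(\beta)\le\Omega_*$, and put $m=\lfloor\Omega(\beta)\rfloor$. Then $m\beta_{-0}$ is within $2\gamma\sqrt s$ of a lattice point of norm at most $Cm$. Label $\theta$ by $m$, this lattice point, and $\lfloor m\beta_0\rfloor$. Since $m\ge c\sqrt s$, a volume count gives at most $Cm(Cm/\sqrt s)^{s-1}$ labels for each $m$.

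Let $(\theta,\beta)$ and $(\theta',\beta')$ have the same label, with multipliers $\alpha$ and $\alpha'$. Then $\|\beta-\beta'\|\le x:=5\gamma\sqrt s/m$. We show that $\|\theta-\theta'\|\le Cx$.

The inequality of \cite{esseen} states that a finite measure $\mu$ on $\R$ gives every interval of length $2y$ mass at most $Cy\int_{-1/y}^{1/y}|\widehat\mu|$. With \eqref{eq:cf} and \eqref{eq:dist}, it yields
\[
E_\theta\big[e^{|u^\top Z|}1\{|Z^\top\beta-t|\le y\}\big]\le Cy\qquad(\|u\|=1,\ t\in\R,\ y\ge1/m).
\]
Let $v$ be a unit vector parallel to $\beta'-\beta$. With $G$ standard normal,
\[
|\alpha-\alpha'|\le P\big(|Z^\top\beta-1-hG|\le x|v^\top Z|\ \big|\ Z\big).
\]
Split according to the integer part of $\max(|u^\top Z|,|v^\top Z|)$. Since $E_\theta[\alpha Z]=0$ and $x\ge1/m$, we get
\[
|E_\theta[\alpha'u^\top Z]|\le\sum_{i\ge1}ie^{1-i}\,Cxi\le Cx .
\]
Lemma~\ref{lem:spread}(iii) gives $\|\theta-\theta'\|\le Cx$.

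A ball of radius $y$ has $\Pi$-measure at most $(Cy)^s$. The labeled parameters therefore have measure at most
\[
\sum_{m\le\Omega_*}Cm\,(Cm/\sqrt s)^{s-1}(C\gamma\sqrt s/m)^s\le\Omega_*\sqrt s\,(C\gamma)^s .
\]
This tends to zero when $\gamma$ is small.

(ii) We have $\dist\{\omega(\beta+\Delta)\}^2\ge\dist(\omega\beta)^2/2-\omega^2h^2$. For $l\le2$, Fourier inversion and \eqref{eq:cf} give
\[
\big|E_\theta[Q\,\partial_t^l\varphi_h\{t-Z^\top(\beta+\Delta)\}]\big|\le C\int(1+\omega^2)\,e^{-h^2\omega^2/4-c_0\dist(\omega\beta)^2/2}\,d\omega\le C .
\]
Here we use \eqref{eq:dist} for $|\omega|\le\Omega_*$, and $h^2\ge1/\Omega_*$ for larger $|\omega|$. Since $\partial_h\varphi_h=h\,\partial_t^2\varphi_h$ and $\partial_h\Phi(t/h)=h\,\partial_t\varphi_h(t)$, the three upper bounds follow by integration. Lemma~\ref{lem:spread}(ii) gives $H_b(\beta)\succeq cI$ for each small fixed $b$, with $c$ independent of $b$. Comparison with $H_b(\beta)$ gives the lower bound.
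\end{proof}

\subsection{Proof of Theorem \ref{thm:res}(i)}

Let $\delta_0$ be the smallest dyadic number above $e^{-(1-\epsilon/2)\Ent}$. Put $q=e^{-2c_\epsilon s}$, with $c_\epsilon$ so small that $q^{12}$ exceeds each of $\Omega_*^{-1/2}$, $2\delta_0$, $e^{-\epsilon\Ent/4}$ and the first bound in \eqref{eq:typ}. Let $h_*$ be the dyadic number in $[q^{12},2q^{12})$. Let $\mathsf N\sim\mathcal N(0,I_s)$ be independent of everything else.

\begin{lemma}\label{lem:second}
Fix $\theta\in\Theta$, $\beta\in\R^s$ and $h\in[\delta_0,h_*]$, and put $\beta'=\beta+q^2\mathsf N$. Let $\int K=0$ and $|K(t)|\le e^{-t^2/4}$. Let $F$ map $\cZ$ into the unit ball of a Euclidean space. Then
\[
E_{\mathsf N}\big\|E_\theta[F(Z)K_h(1-Z^\top\beta')]\big\|\le Cq^3 .
\]
\end{lemma}

\begin{proof}
Put $k_z=K_h(1-z^\top\beta')$. The density of $z^\top\beta'$ is at most $q^{-2}$, so $E|k_z|\le Cq^{-2}$ and $Ek_z^2\le Cq^{-2}/h$. The atypical atoms contribute at most $Cq^{10}$.

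For the typical atoms, expand the squared norm as a sum over pairs $(z,z')$. By \eqref{eq:typ} we have $p_\theta(z)\le q^{12}h$, so the pairs with $z'=\pm z$ contribute at most $Cq^{10}$. Any other pair differs in some feature $i$. The $2\times2$ minor of $(z,z')$ in coordinates $0$ and $i$ has bounded entries and determinant at least $1/B$ in absolute value. Hence $(z^\top\beta',z'^\top\beta')$ has covariance at least $cq^4I$, and its density is $Cq^{-6}$-Lipschitz. Since $\int K=0$, it follows that $|E(k_zk_{z'})|\le Chq^{-6}\le Cq^6$.
\end{proof}

\emph{Step 1: a change of variables.} For $h>0$, consider the equation
\[
E_0\Big[Z\,\Phi\Big(\frac{1-Z^\top\beta}{h}\Big)e^{\theta^\top Z}\Big]=0 .
\]
In each of the variables $\beta$ and $\theta$, it is the stationarity condition of a strictly convex coercive function. It thus defines mutually inverse smooth maps $\beta_h(\theta)$ and $\theta_h(\beta)$ of $\R^s$. The derivative of $\theta_h$ is $A_h^{-1}H_h$, where $A_h=E_\theta[ZZ^\top\Phi\{(1-Z^\top\beta)/h\}]$. Let $\rho$ be the density of $\Pi$. When $\theta\sim\Pi$, the minimizer $\beta_h(\theta)$ has density
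\begin{equation}\label{eq:f}
f_h(\beta)=\rho(\theta)\,\frac{\det H_h}{\det A_h},\qquad\text{evaluated at }\beta\text{ and }\theta=\theta_h(\beta).
\end{equation}

\emph{Step 2: the law $f_q$ tolerates a small perturbation.} Draw $\theta\sim\Pi$ and put $\beta=\beta_q(\theta)$. With probability $1-o(1)$, we have $\theta\in\Theta$ and $\beta$ is nonresonant. Assume this, and let $\|b-\beta\|\le sq^2$.

Lemma~\ref{lem:nonres}(ii) gives $\|g_q(b)\|\le Csq^2$ under $P_\theta$. The multipliers of $b$ and $\beta$ differ by at most $Cs^{3/2}q$. By Lemma~\ref{lem:spread}(iii), $\|\theta_q(b)-\theta\|\le Csq^2$. By these two lemmas and \eqref{eq:lr}, both matrices in \eqref{eq:f} have eigenvalues in $[c,C]$ and change by at most $Cs^{3/2}q$ between $\beta$ and $b$. Hence $f_q(b)=\{1+O(s^3q)\}f_q(\beta)$.

Put $\beta'=\beta+q^2\mathsf N$. We have just shown that the density of $\beta'$ is at least $\{1-o(1)\}f_q$ on a set of $f_q$-measure $1-o(1)$. So the laws of $\beta'$ and $\beta$ are at total variation distance $o(1)$. In particular, we may also assume that $\beta'$ is nonresonant and that $\|\beta'-\beta\|\le sq^2$.

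\emph{Step 3: regularity at $\beta'$.} Define
\begin{gather*}
K^1(t)=\Phi(t)-\Phi(2t),\qquad K^2(t)=\varphi(t)-2\varphi(2t),\\
K^3(t)=\Phi(t)-1\{t>0\}+\tfrac12\sgn(t)\varphi(t).
\end{gather*}
Up to constant factors, these kernels satisfy the hypotheses of Lemma~\ref{lem:second}. So does $\varphi^{(l)}/\sqrt{l!}$ for $l\ge1$, by Cram\'er's inequality $|\varphi^{(l)}(t)|\le\sqrt{l!}\,e^{-t^2/4}$ \citep[22.14.17]{as}. Evaluate all kernels at $1-Z^\top\beta'$, and sum over the $O(s)$ dyadic $h\in[\delta_0,h_*]$ to define
\begin{align*}
\Xi=\sum_h\Big\{&\|E_\theta[ZK_h^1]\|+\|E_\theta[ZZ^\top K_h^2]\|_F+\|E_\theta[ZK_h^3]\|\\
&+\sum_{l\ge1}\frac{s^{-l/3}}{l!}\big\|E_\theta[Z^{\otimes(l+2)}(\varphi^{(l)})_h]\big\|_F\Big\}.
\end{align*}
Lemma~\ref{lem:second} gives
\[
E_{\mathsf N}\Xi\le Cs^2q^3\sum_{l\ge0}\frac{(Cs^{1/6})^l}{\sqrt{l!}}\le q^3e^{Cs^{1/3}} .
\]
By Markov's inequality we may assume that $\Xi\le q^2$.

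Let $D=H_{h_*}(\beta')$, computed under $P_\theta$. Its eigenvalues lie in $[c,C]$. Note that $g_h-g_{h/2}=-hE_\theta[ZK_h^1]$ and $H_h-H_{h/2}=E_\theta[ZZ^\top K_h^2]$. Telescope these identities and expand $\varphi$ in its Taylor series. For dyadic $h\in[\delta_0,h_*]$ and $\|\Delta\|\le hs^{-1/3}$, we obtain under $P_\theta$
\begin{equation}\label{eq:fine}
\|H_h(\beta'+\Delta)-D\|\le q^2,\qquad \|g_h(\beta')-g_{\delta_0}(\beta')\|\le q^2h .
\end{equation}

With Step 2 and Lemma~\ref{lem:nonres}(ii), this gives $\|g_{\delta_0}(\beta')\|\le Csq^2$. So $\theta'=\theta_{\delta_0}(\beta')$ is within $Csq^2$ of $\theta$, by Lemma~\ref{lem:spread}(iii). We have $|K_h^i|\le C\varphi_{2h}$ and $E_\theta\varphi_{2h}\le C$. By \eqref{eq:lr}, replacing $\theta$ by $\theta'$ therefore changes the Hessians and the vectors $E_\theta[ZK_h^i]$ by at most $Cs^2q^2$.

Under $P_{\theta'}$ we have $g_{\delta_0}(\beta')=0$. Using Lemma~\ref{lem:nonres}(ii) for $h>h_*$, we conclude that under $P_{\theta'}$, for all dyadic $h\in[\delta_0,1]$,
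\begin{equation}\label{eq:R1}
\begin{gathered}
\|g_h(\beta')\|\le Ch^2+qh,\qquad \|H_h(\beta'+\Delta)-D\|\le Ch+q,\\
\text{where }\|\Delta\|\le hs^{-1/3}\text{ if }h\le h_*,\text{ and }\|\Delta\|\le h\text{ if }h>h_* .
\end{gathered}
\end{equation}

\emph{Step 4: the unsmoothed minimizer.} We claim that every minimizer $\beta^*$ of $L_0$ under $P_{\theta'}$ satisfies
\begin{equation}\label{eq:R2}
\|\beta^*-\beta'\|\le C\sqrt s\,\delta_0 .
\end{equation}
Write $\beta^*=\beta'+\lambda\delta_0v$ with $\lambda>0$ and $\|v\|=1$, and let $\alpha$ be its multiplier. Put $W=v^\top Z$ and $R=(1-Z^\top\beta')/\delta_0$. Almost surely in $\mathsf N$, the variable $R$ never vanishes. Since $1-Z^\top\beta^*=\delta_0(R-\lambda W)$,
\[
W(1\{R>0\}-\alpha)\ge|W|\,1\{W\sgn R>|R|/\lambda\}\ge\varphi(R)\Big(\frac{|W|+W\sgn R}{2}-\frac{|R|}{\lambda}\Big).
\]
The two stationarity conditions give $E_{\theta'}[W\{\Phi(R)-\alpha\}]=0$. Hence
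\[
\tfrac12E_{\theta'}[|W|\varphi(R)]\le|E_{\theta'}[WK^3(R)]|+\lambda^{-1}E_{\theta'}[|R|\varphi(R)]\le\delta_0(q+C/\lambda).
\]
The left side is at least $c\delta_0/\sqrt s$, because $|W|\ge cW^2/\sqrt s$ and $H_{\delta_0}(\beta')\succeq cI$. This proves \eqref{eq:R2}.

\emph{Step 5: return to $\Pi$.} Compare \eqref{eq:f} at $\beta'$ for $h=\delta_0$ and for $h=q$. The two values of $\theta_h(\beta')$ differ by at most $Csq^2$. The matrices $H_h$ differ by at most $Cq$, by \eqref{eq:lr}, \eqref{eq:fine} and Lemma~\ref{lem:nonres}(ii). So do the matrices $A_h$, since $|\Phi(t/\delta_0)-\Phi(t/q)|\le Cq\varphi_q(t)$. Therefore $f_{\delta_0}(\beta')\ge(1-1/s)f_q(\beta')$.

Let $\mathcal R$ be the deterministic set of vectors $\beta'$ that satisfy this inequality and for which \eqref{eq:R1} and \eqref{eq:R2} hold under $P_{\theta_{\delta_0}(\beta')}$, with some $D$ whose eigenvalues lie in $[c,C]$. We have shown that $P(\beta+q^2\mathsf N\in\mathcal R)\to1$. Step 2 gives $\int_{\mathcal R}f_q\to1$, and hence $\int_{\mathcal R}f_{\delta_0}\to1$. In other words, with $\Pi$-probability $1-o(1)$, \eqref{eq:R1} and \eqref{eq:R2} hold under $P_\theta$ with $\beta'=\beta_{\delta_0}(\theta)$.

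\emph{Step 6: the uninformative features.} We now restore $V$. For $b=(b_S,b_N)\in\R^s\times\R^{p+1-s}$, put $b_V=b_S+(b_N^\top V)e_0$. Then $b^\top(Z,YV)=b_V^\top Z$, and the full risk at $b$ is $EL_h(b_V)$. So $(\beta^*,0)$ is a minimizer, and it is unique if $\beta^*$ is. The full gradient there is $(g_h(\beta^*),0)$. The full Hessian at $b$ has quadratic form $u\mapsto E[u_V^\top H_h(b_V)u_V]$. We compare it with $E[u_V^\top Du_V]$, which is the quadratic form of $\mathrm{diag}\{D,D_{00}\mathrm{Cov}(V)\}$.

Let $\delta=e^{-(1-\epsilon)\Ent}$ and let $h\in[\delta,1/M]$ be dyadic. By \eqref{eq:R2}, $\|\beta^*-\beta'\|\le\delta/s$. So \eqref{eq:R1} gives $\|g_h(\beta^*)\|\le Ch^2+qh+\delta$.

Suppose that $\|b-(\beta^*,0)\|\le h/\log(e/h)$. Outside an event of probability $h^4$ for $V$,
\[
\|b_V-\beta'\|\le Ch/\sqrt{\log(e/h)}+h/s .
\]
For large $M$ the right side is at most $h$. If $h\le h_*$, it is at most $hs^{-1/3}$, because $\log(e/h)\ge c_\epsilon s$. Hence \eqref{eq:R1} applies. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $Ch^{-1}h^2$ to either quadratic form. The Hessian bound thus holds with error $C(h+q)\le Mh+e^{-c_\epsilon s}$.

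This proves Assumption~\ref{a2}. Assumption~\ref{a1} follows from Lemma~\ref{lem:spread}(i) and (ii) by the same conditioning on $V$. Uniqueness is proved in the next subsection.\qed

\subsection{Proof of Theorem \ref{thm:res}(ii)}

By Step 6 we may again drop $V$. Call $\theta$ \emph{regular} if $\theta\in\Theta$ and all minimizers of $L_0$ are nonresonant. By Lemma~\ref{lem:nonres}(i), this has probability $1-o(1)$.

\emph{Step 1: cells.} To break ties, replace the hyperplanes $z^\top\beta=1$ by $z^\top\beta=c_z$. Choose the $c_z$ generically, so that hyperplanes with linearly dependent normals have no common point. A basis $\cB\subset\cZ$ of $\R^s$ determines an original vertex $\beta_\cB$ and a perturbed vertex $\tilde\beta_\cB$. There are finitely many bases. We can therefore take the $c_z$ so close to $1$ that all strict inequalities for the original vertices used below persist after the perturbation.

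Extend any $\alpha_\cB\in(0,1)^\cB$ by $\alpha_z=1\{z^\top\tilde\beta_\cB<c_z\}$ for $z\notin\cB$. The result is a multiplier of $\beta_\cB$. Say that the pair $(\cB,\alpha_\cB)$ \emph{represents} $\theta$ if $E_\theta[\alpha Z]=0$. In that case zero is an interior point of the subdifferential of $L_0$ at $\beta_\cB$, so $\beta_\cB$ is the unique minimizer. Likewise, $\tilde\beta_\cB$ is the unique minimizer of $E_\theta(c_Z-Z^\top\beta)_+$. Hence each $\theta$ has at most one representing pair. Each pair represents at most one $\theta$, because $t\mapsto E_0[\alpha e^{t^\top Z}]$ is strictly convex.

Differentiating the equation $E_\theta[\alpha Z]=0$ gives
\begin{equation}\label{eq:diff}
A\,d\theta=-\sum_{z\in\cB}p_\theta(z)\,z\,d\alpha_z,\qquad A=E_\theta[\alpha ZZ^\top].
\end{equation}
The perturbed risk attains its minimum at a vertex. So for every $\theta$ the equation holds for some $\cB$ and some $\alpha_\cB\in[0,1]^\cB$. If $\theta\in\Theta$, then $A\succeq cI$ by Lemma~\ref{lem:spread}, and \eqref{eq:diff} makes $\theta\mapsto\alpha_\cB$ a local diffeomorphism. Boundary values thus occur only on a null set, and almost every $\theta\in\Theta$ is represented.

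By \eqref{eq:diff}, $\Pi$ induces on the representing pairs the measure
\begin{equation}\label{eq:nu}
\rho(\theta)\,\frac{|\det\cB|\prod_{z\in\cB}p_\theta(z)}{\det A}\,d\alpha_\cB ,
\end{equation}
whose total mass is at most one.

\emph{Step 2: thin cells are rare.} A \emph{marked pair} is a representing pair together with one $z\in\cB$. Under \eqref{eq:nu} the marked pairs have total mass at most $s$. Let $v$ be a unit vector orthogonal to $\cB'=\cB\setminus\{z\}$, and put $\kappa=s^{-6}$. Call a marked pair \emph{bad} if its $\theta$ is regular and at least one of the following holds:
\[
z\text{ is atypical},\qquad |z^\top v|<\kappa,\qquad \alpha_z\notin[\kappa,1-\kappa].
\]

Fix $\cB'$ and $\alpha_{\cB'}$. The hyperplanes of $\cB'$ meet in a line with direction $v$. The atoms $z$ with $z^\top v\ne0$ cut this line at distinct points. In the remaining variables $(z,\alpha_z)$, the measure \eqref{eq:nu} is
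\[
\Lambda\,|z^\top v|\,p_\theta(z)\,d\alpha_z,\qquad \Lambda=\frac{\mathrm{vol}(\cB')\,\rho(\theta)\prod_{z'\in\cB'}p_\theta(z')}{\det A},
\]
where $\mathrm{vol}(\cB')$ is the $(s-1)$-dimensional volume spanned by $\cB'$.

Take a bad marked pair on this line, with parameter $\theta$ and multiplier $\alpha$. Put $U=Z^\top\beta_\cB$ and $W=Z^\top v$. Let $J$ be the segment of the line with center $\tilde\beta_\cB$ and half-length $x=s^{-3}$. Atoms that cut $J$ satisfy $|1-U|\le C\sqrt s\,x$. By Lemma~\ref{lem:nonres}(ii), their total $P_\theta$-mass is at most $C\sqrt s\,x$.

The multiplier $\alpha'$ of any other $(z,\alpha_z)$ on $J$ differs from $\alpha$ only on these atoms. Hence
\[
\|E_\theta[\alpha'Z]\|\le Csx,\qquad \|E_\theta[\alpha'ZZ^\top]-A\|\le Cs^{3/2}x .
\]
By \eqref{eq:lr}, the function $t\mapsto E_0[\alpha'e^{t^\top Z}]$ has Hessian at least $cI$ within distance $s^{-1/2}$ of $\theta$. So $\alpha'$ represents a parameter within $Csx$ of $\theta$. Consequently $\log\Lambda$ and every $\log p_\theta(z)$ vary by at most $Cs^{5/2}x=o(1)$ over $J$. By \eqref{eq:typ}, the bad mass on $J$ is at most $C\Lambda\sqrt s\,\kappa$.

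The total mass on $J$ is at least $c\Lambda E_\theta[|W|1\{|1-U|<x|W|\}]$. Take $h=c'x/\sqrt s$ with $c'$ small. By Lemma~\ref{lem:nonres}(ii), the last expectation is at least
\[
hE_\theta\Big[\varphi_h(1-U)\Big(|W|-\frac{|1-U|}{x}\Big)\Big]\ge\frac{ch}{\sqrt s}-\frac{Ch^2}{x}\ge\frac{cx}{s}.
\]
So the bad fraction of the mass on $J$ is at most $Cs^{3/2}\kappa/x=Cs^{-3/2}$.

Cover the bad pairs on the line by such segments, in such a way that no point lies in more than two of them. Then integrate over $\alpha_{\cB'}$ and sum over $\cB'$. The bad marked pairs have total mass at most $Cs^{-1/2}$.

\emph{Step 3: conclusion.} With probability $1-o(1)$, the parameter $\theta$ is regular and is represented by a pair with no bad mark. Let $\|\theta'-\theta\|\le e^{-(1+\epsilon)\Ent}$. By \eqref{eq:lr}, $\|E_{\theta'}[\alpha Z]\|\le Cse^{-(1+\epsilon)\Ent}$. Solve
\[
\sum_{z\in\cB}t_z\,p_{\theta'}(z)\,z=-E_{\theta'}[\alpha Z].
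\]
Take the inner product with the vector $v$ attached to $z$, and use \eqref{eq:typ}. This gives $|t_z|\le Cs\kappa^{-1}e^{-3\epsilon\Ent/4}<\kappa$. Hence $(\cB,\alpha_\cB+t)$ represents $\theta'$, and $\beta_\cB$ is its unique minimizer.\qed

\subsection{Proof of Theorem \ref{thm:main}}

(i) Apply Theorem~\ref{thm:res}(i) with $\epsilon/2$ in place of $\epsilon$. Since $(1-\epsilon/2)(1/2+\epsilon)>1/2$, we have $\delta=o(n^{-1/2})$. Since $s\ge c\log n$ and $\log\log p=o(s)$, we have $\eta^2s\ell\to0$. The block structure of $D$ gives Assumption~\ref{a3} with $k=s$, and the first part of \eqref{eq:scale} reduces to $s\ell=o(n^{2/5})$. So Theorems \ref{thm:off} and \ref{thm:on} apply. Assumption~\ref{a2} gives $\|w_\theta-w^*\|\to0$, so $\psi$ may be replaced by $\psi_\theta$.

(ii) Suppose that an estimator and sets $\mathcal G_n$ as described exist. Here $s\le C\log n$, and $\varrho:=n^{-(1-\epsilon)/2}\le e^{-(1+\epsilon)\Ent}$. We may assume that every $\theta\in\mathcal G_n$ is regular and satisfies Theorem~\ref{thm:res}(ii).

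Partition $\R^s$ into cubes of diameter $\varrho$. On each cube that meets $\Theta$, the density $\rho$ is constant up to a factor $1+o(1)$. So $\mathcal G_n$ fills at least three quarters of the volume of some cube $\mathcal Q$. On $\mathcal Q$ the minimizer $\beta^*$ is constant.

Since $j<s$, the vector $w_\theta$ is supported on the first $s$ coordinates. By \eqref{eq:lr} and Lemma~\ref{lem:nonres}(ii), there is $w\in\R^s$ with $\|w\|\asymp1$ such that $\|w_\theta-w\|=o(1)$ on $\mathcal Q$. Translation by $w/\sqrt n$ moves at most a fraction $Cs/(\varrho\sqrt n)=o(1)$ of $\mathcal Q$ outside $\mathcal Q$. Hence there are $\theta$ and $\theta'=\theta+w/\sqrt n$ that both lie in $\mathcal G_n\cap\mathcal Q$.

Put $\chi=w^\top Z\,1\{Z^\top\beta^*\le1\}$. At both parameters, \eqref{eq:bahadur} holds with $\psi=\chi$ and with the same left side. The likelihood ratio of $P_{\theta'}^n$ to $P_\theta^n$ has second moment at most $(1+C/n)^n$. So the representation at $\theta$, centered by $E_\theta\chi$, also holds under $P_{\theta'}^n$. Subtracting the two representations gives $\sqrt n(E_{\theta'}\chi-E_\theta\chi)\to0$.

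On the other hand, stationarity and Lemma~\ref{lem:nonres}(ii) give $|E_\theta\chi|\le CP_\theta(Z^\top\beta^*=1)^{1/2}=o(1)$. A Taylor expansion in $\theta$ then yields
\[
\sqrt n(E_{\theta'}\chi-E_\theta\chi)=\mathrm{Cov}_\theta(\chi,w^\top Z)+o(1)=E_\theta\chi^2+o(1).
\]
By Lemma~\ref{lem:spread}(ii), $E_\theta\chi^2\ge c$. This is a contradiction.\qed

\end{document}
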